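\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\val}{val}
\newcommand{\E}{\mathbb E}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\allowdisplaybreaks

\begin{document}
\title{The Sample Complexity of Locally Private Composite Quantum Hypothesis Testing Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many copies of a quantum state are needed to decide which of two finite sets contains it, when each copy must first pass through an $\varepsilon$-locally differentially private channel. Without privacy, the maximum pairwise fidelity determines this number up to a logarithmic factor. We prove that with privacy no such characterization exists. For every fixed $\varepsilon>0$, no computable function of the two sets is within a constant, a polylogarithmic, or any computable subpolynomial factor of the sample complexity. We also determine how close a computable bound can come. For $\varepsilon\le1$ and data consisting of a classical register and a $q$-dimensional quantum register, we give lower and upper bounds that differ by a logarithmic factor times $1+\varepsilon^2q$. Any algorithm that lowered the exponent of $1+\varepsilon^2q$ would decide the halting problem. Tight characterizations therefore cease to exist at the threshold $\varepsilon\approx q^{-1/2}$. It also follows that the output dimension of near-optimal private channels has no computable bound.
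\end{abstract}

\section{Introduction}
Quantum hypothesis testing (QHT) asks a tester to identify, from $n$ copies of a quantum system, which of two descriptions of that system is correct \cite{helstrom,holevo}. In \emph{composite} QHT each description is an uncertainty set of states. If the copies belong to users who do not trust the tester, each copy is first sent through an $\varepsilon$-locally differentially private quantum (LDPQ) channel \cite{hirche}. The channel is then part of the design, and it has to serve all candidate states at once.

Much of the theory of QHT concerns error exponents, for both simple \cite{audenaert,nussbaum} and composite hypotheses \cite{berta}. More recent work studies the \emph{sample complexity}, the number of copies needed to reach error $\delta$. For two states it is governed by their fidelity \cite{invitation}, and under $\varepsilon$-LDPQ with $\varepsilon\le1$ by their trace distance \cite{chr,nw}. Simpson, Palias and Jose \cite{spj} showed that, for two finite sets, the largest pairwise fidelity determines the sample complexity up to a factor logarithmic in the cardinalities. They then formulated the private composite problem and sought a characterization of the same kind, in terms of the smallest pairwise trace distance. Their private upper bound does not hold in general (Remark~\ref{rem:counter}), so the question of what governs this sample complexity is open.

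Related results suggest that an answer should exist. Classically, optimal private channels are built from finitely many extremal patterns \cite{kov}, so their design is a finite optimization problem; its complexity is studied in \cite{mary}. Hilbert-space factorization norms characterize several non-interactive private tasks \cite{enu}. For classical data and quantum outputs, Nam et al.\ \cite{nam} found a constant-factor quantum advantage, and Yoshida \cite{yoshida} determined the optimal exponents for their testing problems as $\varepsilon\to0$. For $d$-dimensional quantum data, every $\varepsilon$-LDPQ channel is entanglement-breaking once $\varepsilon\le\ln\frac d{d-1}$ \cite{bnl}.

This paper shows that \textbf{the sample complexity $n^\ast_\varepsilon(\delta)$ of private composite QHT is uncomputable, even approximately}, and finds the best approximation ratio that any algorithm can achieve, up to subpolynomial factors. Let the two sets form $m$ pairs of states, and let the data consist of an arbitrary classical register and a $q$-dimensional quantum register. First, we define a computable \emph{Euclidean separation} $\Lambda$ of the two sets and prove, for $\varepsilon\le1$, that
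\[
\Omega\Bigl(\frac{\ln(1/\delta)}{\varepsilon^2\Lambda}\Bigr)\le n^\ast_\varepsilon(\delta)\le\mathcal O\Bigl((1+\varepsilon^2q)\frac{\ln(m/\delta)}{\varepsilon^2\Lambda}\Bigr).
\]
For $\varepsilon\le q^{-1/2}$ this is as tight as the non-private result of \cite{spj}. Second, and this is our main result, no algorithm achieves the ratio $(1+\varepsilon^2q)^{1-\gamma}$ for any $\gamma>0$. This holds even with an extra computable subpolynomial factor in $m$ and $d$, and even if one hypothesis is just the maximally mixed state. Third, we deduce that channels with computably bounded output dimension can be worse than optimal by a factor $q^{1-\gamma}$.

The undecidability comes from $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mipre}. The outline of the reduction follows NP-hardness proofs for Grothendieck-type norms \cite{grsw,brs}, which combine a smooth projection game with a local gadget. The new ingredient is the gadget. We encrypt the quantum register with one Pauli key per answer of the game. Privacy and complete positivity then force any channel that transmits much of this register to choose which key to decrypt with, and these choices form an entangled strategy.

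\section{Problem Setting}
\subsection{Notation}
All Hilbert spaces are finite-dimensional. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_2$ for the Euclidean norm of a vector. The fidelity is $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$, and CP stands for completely positive. A \emph{tracial algebra} is a finite direct sum of matrix algebras with a functional $\tau(\oplus_jX_j)=\sum_jw_j\tr X_j$, where $w_j>0$ and $\tau(I)=1$. On a single matrix algebra, $\tau$ is the normalized trace. We set $\|X\|_\tau^2:=\tau(X^\dagger X)$ and denote spectral projections by $\mathbf 1[\cdot]$.

\subsection{Composite Quantum Hypothesis Testing}
Let $\mathcal D_1,\mathcal D_2$ be disjoint, nonempty finite sets of states on $\mathbb C^d$, and let $m:=|\mathcal D_1||\mathcal D_2|$. We take equal priors and $\delta\in(0,1/8]$ throughout. The sample complexity $n^\ast(\mathcal D_1,\mathcal D_2,\delta)$ is the least $n$ for which some $0\preceq\Pi\preceq I$ satisfies
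\[
\tfrac12\tr\bigl((I-\Pi)\rho_1^{\otimes n}\bigr)+\tfrac12\tr\bigl(\Pi\rho_2^{\otimes n}\bigr)\le\delta
\]
for all $\rho_i\in\mathcal D_i$. We use the non-private bounds of \cite{spj}, simplified by means of $\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta$.

\begin{theorem}[{\cite[Theorems 8 and 11]{spj}}]\label{th:spj}
Let $F_{\max}:=\max_{\rho_i\in\mathcal D_i}F(\rho_1,\rho_2)$. If $F_{\max}>0$, then
\[
\frac{\ln(1/\delta)}{-6\ln F_{\max}}\le n^\ast(\mathcal D_1,\mathcal D_2,\delta)\le\Bigl\lceil\frac{\ln(m/\delta)}{-\ln F_{\max}}\Bigr\rceil.
\]
\end{theorem}

\subsection{Differentially Private Composite QHT}
\begin{definition}[Private Sample Complexity \cite{spj}]
A channel $\mathcal M$ is $\varepsilon$-LDPQ if $\mathcal M(\rho)\preceq e^\varepsilon\mathcal M(\sigma)$ for all states $\rho,\sigma$. We set
\[
n^\ast_\varepsilon(\delta):=\inf_{\mathcal M}n^\ast\bigl(\mathcal M(\mathcal D_1),\mathcal M(\mathcal D_2),\delta\bigr),
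\]
where $\mathcal M$ ranges over $\varepsilon$-LDPQ channels of any finite output dimension.
\end{definition}

The sets have \emph{block size} $q$ if all their states have the form $\sum_x\proj x\otimes\rho_x$ on $\mathbb C^{d/q}\otimes\mathbb C^q$. Classical data have $q=1$, and $q=d$ is always a valid choice. When we speak of algorithms, an \emph{instance} is a triple $(\mathcal D_1,\mathcal D_2,q)$ whose matrix entries have rational real and imaginary parts. Algorithms have no time limit.

\section{Main Results: Bounds and Their Limits}
We first relate private channels to CP maps into tracial algebras. We then derive computable bounds and state the theorem showing that they cannot be improved.

\subsection{Analysis of Private Channels}
For a linear map $\Phi$ into a tracial algebra, define
\[
\sep(\Phi):=\min_{\rho_i\in\mathcal D_i}\|\Phi(\rho_1-\rho_2)\|_\tau^2.
\]

\begin{proposition}\label{prop:conv}
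For every $\varepsilon>0$ there is a CP map $\Phi$ into a tracial algebra such that $e^{-\varepsilon}I\preceq\Phi(\rho)\preceq e^\varepsilon I$ for all states $\rho$, and
\[
n^\ast_\varepsilon(\delta)\ge\frac{2\ln(1/\delta)}{3e^{3\varepsilon/2}\sep(\Phi)}.
\]
\end{proposition}
The proof is in Appendix~\ref{app:conv}. The next result goes in the other direction.

\begin{proposition}\label{prop:ach}
Let $\varepsilon\in(0,1]$. Let $\Phi$ be a CP map into a matrix algebra with $\tau(\Phi(\rho))=1$ and $\|\Phi(\rho)-I\|\le\varepsilon/3$ for all states $\rho$. Then
\[
n^\ast_\varepsilon(\delta)\le12\ln(m/\delta)/\sep(\Phi).
\]
\end{proposition}
\begin{IEEEproof}
Let $D$ be the output dimension. Then $\mathcal M:=\Phi/D$ is a channel, and it is $\varepsilon$-LDPQ because $\frac{1+\varepsilon/3}{1-\varepsilon/3}\le1+\varepsilon$. Measure $\mathcal M(\rho_i)$ in an eigenbasis of $\Phi(\rho_1-\rho_2)$. The outcome distributions satisfy $p_i(x)\le\frac4{3D}$. By monotonicity of fidelity,
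\begin{align*}
1-F(\mathcal M(\rho_1),\mathcal M(\rho_2))&\ge\frac12\sum_x\frac{(p_1(x)-p_2(x))^2}{(\sqrt{p_1(x)}+\sqrt{p_2(x)})^2}\\
&\ge\frac3{32}\|\Phi(\rho_1-\rho_2)\|_\tau^2.
\end{align*}
Apply Theorem~\ref{th:spj} with $-\ln F\ge1-F$. The ceiling is absorbed because $\sep(\Phi)\le1$.
\end{IEEEproof}

\subsection{Computable Bounds on Sample Complexity}
\begin{definition}[Euclidean Separation]
We set
\[
\Lambda:=\max_T\min_{\rho_i\in\mathcal D_i}\|T(\rho_1-\rho_2)\|_2^2,
\]
where $T$ ranges over real-linear maps from Hermitian matrices to a Euclidean space with $\|T(\rho)\|_2\le1$ for all states $\rho$.
\end{definition}

The target space may be taken to be $\mathbb R^{d^2}$. Hence the maximum is attained, and Tarski's decision procedure \cite{tarski} computes $\Lambda>0$ to any accuracy. Every feasible $T$ satisfies $\|T(X)\|_2\le\|X\|_1$. For singleton sets the Helstrom observable gives $\Lambda=\|\rho_1-\rho_2\|_1^2$.

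\begin{theorem}\label{th:bounds}
For sets of block size $q$ and $\varepsilon\in(0,1]$,
\[
\frac{\ln(1/\delta)}{21\,\varepsilon^2\Lambda}\le n^\ast_\varepsilon(\delta)\le10^4(1+\varepsilon^2q)\frac{\ln(m/\delta)}{\varepsilon^2\Lambda}.
\]
\end{theorem}
\begin{IEEEproof}
Take $\Phi$ from Proposition~\ref{prop:conv}. The map $T(X):=(\Phi(X)-\tr(X)I)/(e^\varepsilon-1)$ is feasible for the Euclidean norm $\|\cdot\|_\tau$. Thus $\sep(\Phi)\le(e^\varepsilon-1)^2\Lambda\le3\varepsilon^2\Lambda$, which gives the lower bound.

For the upper bound, write an optimal map as $T(X)=(\tr O_iX)_i$ with Hermitian $O_i$. Composing $T$ with dephasing of the classical register, we may assume that the $O_i$ are block diagonal. For unit vectors $\psi,\phi$, write $|\psi\rangle\langle\phi|=X_1+\mathrm iX_2$ with $X_j$ Hermitian and $\|X_j\|_1\le1$. This gives $\sum_i|\langle\phi|O_i|\psi\rangle|^2\le2$. Taking $\psi$ in one block and summing over a basis of that block yields $\sum_iO_i^2\preceq2qI$.

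We claim that there are traceless Hermitian matrices $S_i$ such that, for all real vectors $c$,
\begin{gather*}
\Bigl\|\sum_ic_iS_i\Bigr\|\le6\|c\|_2,\qquad\Bigl\|\sum_ic_iS_i\Bigr\|_\tau^2\ge\tfrac12\|c\|_2^2,\\
\Bigl\|\sum_iO_i^\top\otimes S_i\Bigr\|\le3\sqrt{2q}.
\end{gather*}
Take independent normalized GUE matrices of growing size. Almost surely $\tau(S_iS_j)\to\mathbf 1[i=j]$. By \cite{ht}, for fixed Hermitian matrices $H_i$, the norm $\|\sum_iH_i\otimes S_i\|$ converges almost surely to its value for a free semicircular family, which is at most $2\|\sum_iH_i^2\|^{1/2}$. Apply this to $H_i=O_i^\top$, and to $H_i=c_i$ for $c$ in a finite $\frac12$-net of the unit sphere. All three bounds hold at large size, and replacing $S_i$ by $S_i\oplus(-S_i)$ makes the matrices traceless.

Put $\kappa:=\min\{\varepsilon/18,(18q)^{-1/2}\}$ and
\[
\Phi(X):=\tr(X)I+\kappa\sum_i\tr(O_iX)S_i.
\]
Its Choi matrix $I+\kappa\sum_iO_i^\top\otimes S_i$ is positive, so $\Phi$ is CP. Moreover, $\tau(\Phi(\rho))=1$, $\|\Phi(\rho)-I\|\le\varepsilon/3$ and $\sep(\Phi)\ge\kappa^2\Lambda/2$. Proposition~\ref{prop:ach} completes the proof.
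\end{IEEEproof}

\begin{remark}\label{rem:counter}
The smallest pairwise trace distance cannot replace $\Lambda$. Let $d$ be a power of two and $\mathcal D_1=\{I/d\}$. Let $\mathcal D_2$ consist of the $m=d-1$ states $(I+Z)/d$, where $Z\ne I$ is a diagonal Pauli string. Each is at trace distance $1/2$ from $I/d$, so \cite[Theorem 17]{spj} asserts that $\mathcal O(\varepsilon^{-2}\ln(m/\delta))$ copies suffice. However, Parseval's identity gives
\[
\sum_Z\|T(Z/d)\|_2^2\le\frac1d\sum_x\|T(\proj x)\|_2^2\le1.
\]
Hence $\Lambda\le1/m$, and $\Omega(\varepsilon^{-2}m\ln(1/\delta))$ copies are necessary. The discrepancy arises because the channel in the proof of \cite[Lemma 16]{spj} depends on the pair of states. Linear lower bounds of this kind are known for classical channels \cite{gopi}.
\end{remark}

\subsection{Uncomputability of Sample Complexity}
Apart from the logarithm already present in Theorem~\ref{th:spj}, the gap in Theorem~\ref{th:bounds} is $1+\varepsilon^2q$. Our main theorem encodes the halting problem in almost all of this gap.

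\begin{theorem}\label{th:main}
For every rational $\gamma\in(0,1)$ there are a constant $K$ and an algorithm with the following property. Given a Turing machine $\mathsf T$ and $q=2^\nu\ge2$, it outputs a rational $N>0$ and an instance of block size $q$ with $\mathcal D_1=\{I/d\}$. The instance satisfies $md\le q^C$, where $C$ depends only on $\mathsf T$ and $\gamma$. For all $\varepsilon>0$ and $\delta\in(0,1/8]$,
\begin{align}
n^\ast_\varepsilon(\delta)&\le\frac{KN\ln(m/\delta)}{\min\{\varepsilon,1\}^2\,q^{1-\gamma}}&&\text{if $\mathsf T$ halts},\label{eq:yes}\\
n^\ast_\varepsilon(\delta)&\ge\frac{N\ln(1/\delta)}{Ke^{4\varepsilon}q^\gamma}&&\text{otherwise}.\label{eq:no}
\end{align}
\end{theorem}
We prove this in Section~\ref{sec:proof}, after drawing two consequences.

\begin{corollary}\label{cor:ratio}
Fix $\delta\in(0,1/8]$, $\varepsilon_0>0$, rationals $\beta\in[0,\frac12)$ and $\gamma\in(0,1)$, and a computable $f:\mathbb N\to\mathbb N$ with $f(x)=x^{o(1)}$. Put $\varepsilon=\varepsilon_0q^{-\beta}$. No algorithm outputs, for every instance, a rational $\hat n$ with
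\[
\hat n\le n^\ast_\varepsilon(\delta)\le(1+\varepsilon^2q)^{1-\gamma}f(md)\,\hat n.
\]
This remains true if only instances with $\mathcal D_1=\{I/d\}$ and $q\ge q_0$ are allowed, for any fixed $q_0$.
\end{corollary}
\begin{IEEEproof}
Suppose that such an algorithm exists. Let $b:=1-2\beta$, and apply Theorem~\ref{th:main} with parameter $\gamma':=b\gamma/4$. Note that $1+\varepsilon^2q\le(1+\varepsilon_0^2)q^b$. Hence, for an integer $K'$ independent of $\mathsf T$ and $q$,
\begin{align*}
\hat n&\le K'\lceil\log_2(2m)\rceil\,Nq^{\gamma'-b}&&\text{if $\mathsf T$ halts},\\
\hat n&\ge Nq^{3\gamma'-b}/(K'f(md))&&\text{otherwise}.
\end{align*}
Given $\mathsf T$, generate the instances for increasing $q\ge q_0$ until $q^{\gamma'}>K'(f(md)+\lceil\log_2(2m)\rceil)$. This search ends because $q\le md\le q^C$. For the instance found, $\mathsf T$ halts if and only if $\hat n<Nq^{2\gamma'-b}$. This decides the halting problem, a contradiction.
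\end{IEEEproof}

The case $\beta=0$ rules out every computable formula that is tight up to constant or polylogarithmic factors, at every fixed privacy level. For $\beta\ge\frac12$ and $\varepsilon_0\le1$, Theorem~\ref{th:bounds} supplies a formula that is tight up to $\mathcal O(\ln(2m))$. The threshold exponent $\frac12$ is therefore exact.

\begin{corollary}\label{cor:dim}
Fix $\varepsilon>0$, $\delta\in(0,1/8]$ and $\gamma\in(0,1)$, with $e^\varepsilon$, $\delta$ and $\gamma$ rational. Let $D$ be any computable positive integer function of the instance. There are instances of arbitrarily large block size $q$ on which every $\varepsilon$-LDPQ channel of output dimension at most $D$ needs more than $q^{1-\gamma}n^\ast_\varepsilon(\delta)$ copies.
\end{corollary}
\begin{IEEEproof}
Let $n_D$ be the best sample complexity among such channels. Suppose that $n_D\le q^{1-\gamma}n^\ast_\varepsilon(\delta)$ whenever $q\ge q_0$; in particular, $n_D$ is then finite. For each $n$, the statement $n_D\le n$ is a first-order sentence over the reals, so $n_D$ is computable \cite{tarski}. The estimate $\hat n:=n_D/\lceil q^{1-\gamma}\rceil$ contradicts Corollary~\ref{cor:ratio} with $\beta=0$ and constant $f$.
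\end{IEEEproof}

\section{Construction of Undecidable Instances}\label{sec:proof}
We now prove Theorem~\ref{th:main}. Fix $\gamma$, $\mathsf T$ and $q=2^\nu$. We call a quantity \emph{polynomial} if it is at most $q^C$ for some $C$ depending only on $\mathsf T$ and $\gamma$. The constants $K_1,K_2$ below depend only on $\gamma$.

\subsection{From Turing Machines to Quadratic Forms}
Since $\sep(\Phi)$ is quadratic in $\Phi$, we first express the halting problem through a quadratic form. The reader may think of $u,v$ as questions in a nonlocal game and of $b,a$ as the respective answers.

\begin{lemma}\label{lem:form}
One can compute finite sets $\mathcal U,\mathcal V,\mathcal A,\mathcal B$, a rational distribution $\mu$ on $\mathcal U\times\mathcal V$, and nonzero vectors $\xi_{uva}\in\mathbb Q^{\mathcal B}$ for $(u,v)$ in the support of $\mu$ and $a\in\mathcal A$. The cardinalities and a common denominator $L$ of $\mu$ are polynomial. For a family $h=(h_{v,a})$ of Hermitian elements of a tracial algebra, the form
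\[
Q(h):=\E_u\sum_{b\in\mathcal B}\Bigl\|\E_{v|u}\sum_{a\in\mathcal A}\xi_{uva}(b)\,h_{v,a}\Bigr\|_\tau^2
\]
has the following properties.
\begin{itemize}
\item[(a)] For every $h$, $Q(h)\le\E_v\sum_a\|h_{v,a}\|_\tau^2$.
\item[(b)] If $\mathsf T$ halts, there are projective measurements $\{E_{v,a}\}_a$ in a matrix algebra with $Q(E)\ge q^{-\gamma}$.
\item[(c)] If $\mathsf T$ does not halt and $\sum_a|h_{v,a}|\preceq I$ for every $v$, then $Q(h)\le q^{-6}$.
\end{itemize}
\end{lemma}
The proof is in Appendix~\ref{app:form}. Property (c) will control the part of a channel that behaves like a measurement, and property (a) will control the rest.

\subsection{Encoding Answers as Pauli Keys}
Let $W_z$, $z\in\mathcal Z:=\mathbb F_2^{2\nu}$, be the Hermitian Pauli strings on $\mathbb C^q$, with $W_0=I$. Define signs by $W_wW_zW_w=\chi(w,z)W_z$. The functions $\chi(\cdot,z)$ are the characters of $\mathcal Z$, so they are orthonormal under the uniform distribution.

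Put $r:=\lceil4/\gamma\rceil$. Let $\mathcal K$ be an indexed family of functions $k:\mathcal A\to\mathcal Z$ whose values are uniform and $2r$-wise independent when $k$ is uniform in $\mathcal K$. To obtain such a family of polynomial size, take the smallest binary field with at least $\max\{|\mathcal A|,q^2\}$ elements. Evaluate all polynomials of degree below $2r$ at $|\mathcal A|$ distinct points, and keep $2\nu$ bits of each value. For $z\ne0$ we have
\begin{equation}\label{eq:orth}
\E_k\,\chi(k(a),z)\chi(k(a'),z)=\mathbf 1[a=a'].
\end{equation}

On $\mathcal H:=\mathbb C^{\mathcal V\times\mathcal K}\otimes\mathbb C^q$ define, for $z\ne0$, the traceless Hermitian operators
\begin{align*}
X_{v,a,z}&:=\E_k\,\proj{v,k}\otimes W_{k(a)}\frac{W_z}qW_{k(a)},\\
\Delta_{u,b,z}&:=\E_{v|u}\sum_a\xi_{uva}(b)\,X_{v,a,z}.
\end{align*}
Thus the classical register holds a question and a table of keys. The quantum register holds a signal under the quantum one-time pad \cite{amtw} with the $a$-th key. For a CP map $\Phi$ from operators on $\mathcal H$ to a tracial algebra, let
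\begin{align}
\score(\Phi)&:=\sum_{z\ne0}\E_u\sum_b\|\Phi(\Delta_{u,b,z})\|_\tau^2\nonumber\\
&=\sum_{z\ne0}Q\bigl((\Phi(X_{v,a,z}))_{v,a}\bigr).\label{eq:score}
\end{align}

\subsection{The Halting Case}
\begin{proposition}\label{prop:yes}
If $\mathsf T$ halts, there is a CP map $\Phi$ into a matrix algebra with $\tau(\Phi(\rho))=1$ and $\Phi(\rho)\preceq2I$ for all states $\rho$, and with $\score(\Phi)\ge q^{1-\gamma}/2$.
\end{proposition}
\begin{IEEEproof}
Let $c_1,\dots,c_q$ be fermionic annihilation operators on $\mathbb C^{2^q}$, and consider twice the usual second quantization map,
\[
\Gamma(X):=2\sum_{i,j}X_{ij}c_i^\dagger c_j.
\]
It is CP, since the block matrix $(c_i^\dagger c_j)_{ij}$ is positive. Let $X$ be Hermitian with eigenvalues $x_i$. A change of modes gives $\Gamma(X)=\sum_ix_i(I+Z_i)$, where the $Z_i$ commute and are independent uniform signs under $\tau$. Hence $\tau(\Gamma(X))=\tr X$, and $\Gamma(X)\preceq2\tr(X)I$ for $X\succeq0$. For traceless $X$ we get $\|\Gamma(X)\|_\tau^2=\tr X^2$.

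Take $E$ from Lemma~\ref{lem:form}(b), and write $X^{vk}$ for the diagonal blocks of an operator $X$ on $\mathcal H$. Define
\[
\Phi(X):=\sum_{v,k,a}E_{v,a}\otimes\Gamma\bigl(W_{k(a)}X^{vk}W_{k(a)}\bigr).
\]
This map is CP. Since $\sum_aE_{v,a}=I$, it satisfies $\tau(\Phi(\rho))=1$ and $\Phi(\rho)\preceq2I$. By \eqref{eq:orth}, decryption with a wrong key averages to zero, so
\[
\Phi(X_{v,a,z})=E_{v,a}\otimes\Gamma(W_z/q).
\]
As $\|\Gamma(W_z/q)\|_\tau^2=1/q$, equation \eqref{eq:score} gives $\score(\Phi)=\frac{q^2-1}qQ(E)\ge q^{1-\gamma}/2$.
\end{IEEEproof}

\subsection{The Non-Halting Case}
The next lemma is the central step. It splits the response of any bounded CP map into a rescaled signed measurement of $a$ and a remainder of total weight $\mathcal O(q^\gamma)$. It can be read as an operator version of the level-1 inequality of Boolean analysis \cite{odonnell}.

\begin{lemma}\label{lem:split}
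Let $\Phi$ be a CP map from operators on $\mathcal H$ to a tracial algebra, with $\Phi(\rho)\preceq I$ for all states $\rho$. There are Hermitian elements with $\Phi(X_{v,a,z})=h_{v,a,z}+\ell_{v,a,z}$ such that, for every $v$,
\begin{gather}
\sum_a|h_{v,a,z}|\preceq q^2I\quad\text{for each }z\ne0,\label{eq:heavy}\\
\sum_a\sum_{z\ne0}\|\ell_{v,a,z}\|_\tau^2\le K_1q^\gamma.\label{eq:light}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Fix $v$ and omit it from the notation.

\emph{1) The decomposition.} For $z\in\mathcal Z$ let $G_{k,z}:=\Phi(\proj{v,k}\otimes W_z/q)$. Positivity gives $\pm G_{k,z}\preceq G_{k,0}\preceq I$. For $z\ne0$ let
\[
g_{a,z}:=\Phi(X_{v,a,z})=\E_k\,\chi(k(a),z)G_{k,z}.
\]
Expanding $\E_k(G_{k,z}-\sum_a\chi(k(a),z)g_{a,z})^2\succeq0$ with \eqref{eq:orth} yields
\begin{equation}\label{eq:bessel}
\sum_ag_{a,z}^2\preceq\E_kG_{k,z}^2\preceq I.
\end{equation}
Define $\ell_{a,z}:=g_{a,z}\mathbf 1[|g_{a,z}|\le q^{-2}]$ and $h_{a,z}:=g_{a,z}-\ell_{a,z}$. Then $|h_{a,z}|\preceq q^2g_{a,z}^2$, so \eqref{eq:heavy} follows from \eqref{eq:bessel}. It remains to bound
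\[
\lambda:=\tau(S),\qquad S:=\sum_a\sum_{z\ne0}\ell_{a,z}^2\preceq q^2I.
\]

\emph{2) Complete positivity.} Tensor the output algebra with the $q\times q$ matrices, and let $\hat\tau:=\frac1q\tr\otimes\,\tau$. We identify an element $R$ of the output algebra with $I\otimes R$. The operator
\[
J_k:=\sum_{z\in\mathcal Z}W_z^\top\otimes G_{k,z}
\]
is the Choi matrix of $X\mapsto\Phi(\proj{v,k}\otimes X)$. Therefore
\begin{equation}\label{eq:choi}
0\preceq J_k\preceq q^2I,\qquad\hat\tau(J_kR)=\tau(G_{k,0}R)\le\tau(R)
\end{equation}
for every $R\succeq0$ in the output algebra. Define
\[
y_a(w):=\sum_{z\ne0}\chi(w,z)W_z^\top\otimes\ell_{a,z},\qquad Y_k:=\sum_ay_a(k(a)).
\]
Then $\|y_a(w)\|\le1$ and $\E_wy_a(w)=0$. Orthogonality of the Pauli strings gives
\begin{equation}\label{eq:pair}
\E_k\hat\tau(J_kY_k)=\sum_a\sum_{z\ne0}\tau(g_{a,z}\ell_{a,z})=\lambda.
\end{equation}

\emph{3) Moments at each scale.} For $0\le j\le2\nu$, let $P_j:=\mathbf 1[S\le2^j]$ and $Y_{k,j}:=P_jY_kP_j$. Orthonormality of the characters gives
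\begin{align*}
\sum_a\E_w(P_jy_a(w)P_j)^2&=\sum_a\sum_{z\ne0}(P_j\ell_{a,z}P_j)^2\\
&\preceq P_jSP_j\preceq2^jI.
\end{align*}
We use the following bound \cite[Lemmas 3.4 and 6.7]{tropp}. For independent, centered Hermitian random matrices $H_a$ with $\|H_a\|\le1$, and for $|\theta|\le1$,
\[
\E\tr\exp\Bigl(\theta\sum_aH_a\Bigr)\le\tr\exp\Bigl(\theta^2\sum_a\E H_a^2\Bigr).
\]
It extends to $\hat\tau$ by summing over matrix blocks. If the keys $k(a)$ were fully independent, taking $\theta=\pm2^{-j/2}$ would give $\E\hat\tau(\cosh(2^{-j/2}Y_{k,j}))\le e$. Since $x^{2r}\le(2r)!\cosh x$, it would follow that
\begin{equation}\label{eq:mom}
\E_k\hat\tau(Y_{k,j}^{2r})\le e\,(2r)!\,2^{jr}.
\end{equation}
Each term in the expansion of $Y_{k,j}^{2r}$ involves at most $2r$ keys. Hence \eqref{eq:mom} also holds for $k$ uniform in $\mathcal K$.

\emph{4) Summing the scales.} Let $R_0:=P_0$ and $R_j:=P_j-P_{j-1}$. These projections sum to $I$, and Markov's inequality gives $2^j\tau(R_j)\le1+2\lambda$. For $i\le j$ we have $R_jY_kR_i=R_jY_{k,j}R_i$. Since $J_k\succeq0$, the Cauchy--Schwarz inequality gives
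\begin{multline*}
|\E_k\hat\tau(J_kR_jY_kR_i)|^2\\
\le\E_k\hat\tau(J_kR_j)\cdot\E_k\hat\tau(R_iJ_kR_i\,Y_{k,j}^2).
\end{multline*}
By \eqref{eq:choi}, the first factor is at most $\tau(R_j)$. With respect to the trace $\E_k\hat\tau$, the positive operator $R_iJ_kR_i$ has $L_1$ norm at most $1$ and $L_\infty$ norm at most $q^2$. Its $L_{r/(r-1)}$ norm is thus at most $q^{2/r}$. By H\"older's inequality and \eqref{eq:mom}, the second factor is at most $c_r^2q^{2/r}2^j$, where $c_r:=(e(2r)!)^{1/(2r)}$. Consequently,
\[
|\E_k\hat\tau(J_kR_jY_kR_i)|\le c_rq^{1/r}\sqrt{1+2\lambda}.
\]
Exchanging $i$ and $j$ conjugates the trace on the left, so the bound holds for all pairs. Summing over them in \eqref{eq:pair} gives
\[
\lambda\le(2\nu+1)^2c_rq^{1/r}\sqrt{1+2\lambda}.
\]
Hence $\lambda\le3c_r^2(2\nu+1)^4q^{2/r}$. As $2/r\le\gamma/2$ and $\nu=\log_2q$, this proves \eqref{eq:light}.
\end{IEEEproof}

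\begin{proposition}\label{prop:no}
If $\mathsf T$ does not halt, every map $\Phi$ as in Lemma~\ref{lem:split} satisfies $\score(\Phi)\le K_2q^\gamma$.
\end{proposition}
\begin{IEEEproof}
Write $h_z=(h_{v,a,z})_{v,a}$, and define $\ell_z$ similarly. Since $\sqrt Q$ is a seminorm,
\[
\score(\Phi)\le2\sum_{z\ne0}Q(\ell_z)+2\sum_{z\ne0}Q(h_z).
\]
Lemma~\ref{lem:form}(a) and \eqref{eq:light} bound the first sum by $K_1q^\gamma$. By \eqref{eq:heavy}, Lemma~\ref{lem:form}(c) applies to $h_z/q^2$ and gives $Q(h_z)\le q^{-2}$. The second sum is therefore at most $1$.
\end{IEEEproof}

\subsection{The Uncertainty Sets}
The score is a sum over signals, whereas composite QHT concerns the worst state. We bridge the two by placing every signal in every state.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
List each operator $\Delta_{u,b,z}$ exactly $L\mu(u)$ times. Pad the list with zeros to the next power of two, $M=2^s$, and denote it by $(\Delta_j)_{j\in\mathbb F_2^s}$. For every $\Phi$,
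\begin{equation}\label{eq:list}
\sum_j\|\Phi(\Delta_j)\|_\tau^2=L\score(\Phi).
\end{equation}
On $\mathbb C^d:=\mathbb C^M\otimes\mathcal H$ define, for $x,y\in\mathbb F_2^s$,
\[
\Theta_{x,y}:=\sum_j(-1)^{x\cdot j}\proj j\otimes\Delta_{j+y}.
\]
These operators are Hermitian and traceless. They are nonzero, because the vectors $\xi_{uva}$ are nonzero and the $X_{v,a,z}$ are nonzero and mutually orthogonal. Choose a rational $\alpha>0$ with $\alpha\max_j\|\Delta_j\|\le1/d$, and output
\[
\mathcal D_1:=\{I/d\},\quad\mathcal D_2:=\{I/d+\alpha\Theta_{x,y}\}_{x,y},\quad N:=\frac1{\alpha^2L}.
\]
This is an instance of block size $q$. Both $m\le M^2$ and $d=M|\mathcal V||\mathcal K|q$ are polynomial.

Suppose that $\mathsf T$ does not halt. Take $\Phi$ from Proposition~\ref{prop:conv}, and let $\Phi_j(X):=\Phi(\proj j\otimes X)$. Proposition~\ref{prop:no} applies to each $e^{-\varepsilon}\Phi_j$. Averaging over $x$ removes the cross terms, so \eqref{eq:list} gives
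\begin{align*}
\sep(\Phi)&\le\alpha^2\,\E_{x,y}\|\Phi(\Theta_{x,y})\|_\tau^2\\
&=\alpha^2\sum_j\E_y\|\Phi_j(\Delta_{j+y})\|_\tau^2\\
&=\frac1{NM}\sum_j\score(\Phi_j)\le\frac{e^{2\varepsilon}K_2q^\gamma}N.
\end{align*}
Proposition~\ref{prop:conv} now yields \eqref{eq:no}.

Suppose that $\mathsf T$ halts. Since $n^\ast_\varepsilon$ is non-increasing in $\varepsilon$, we may assume $\varepsilon\le1$. Take $\Phi$ from Proposition~\ref{prop:yes}. Write $X^j$ for the diagonal blocks of an operator $X$ on $\mathbb C^M\otimes\mathcal H$, and define
\[
\widetilde\Phi(X):=\bigoplus_{w\in\mathcal Z^M}\sum_j\Phi(W_{w_j}X^jW_{w_j}),
\]
where the Pauli strings act on $\mathbb C^q$. We regard the output as a block diagonal matrix with the normalized trace. This map is CP, with $\tau(\widetilde\Phi(\rho))=1$ and $\|\widetilde\Phi(\rho)-I\|\le1$ for all states $\rho$.

Conjugation by $W_{w_j}$ multiplies $\Delta_{u,b,z}$ by $\chi(w_j,z)$. For uniform $w$ these signs are centered and independent across $j$. The cross terms therefore vanish, and for \emph{every} $x,y$,
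\[
\|\widetilde\Phi(\Theta_{x,y})\|_\tau^2=\sum_j\|\Phi(\Delta_{j+y})\|_\tau^2\ge\tfrac12Lq^{1-\gamma}.
\]
The map $\Phi_\varepsilon:=(1-\frac\varepsilon3)\tr(\cdot)I+\frac\varepsilon3\widetilde\Phi$ meets the hypotheses of Proposition~\ref{prop:ach}, and $\sep(\Phi_\varepsilon)\ge\varepsilon^2q^{1-\gamma}/(18N)$. This proves \eqref{eq:yes}.
\end{IEEEproof}

\section{Conclusion}
The Euclidean separation of two finite uncertainty sets determines their private sample complexity, up to a logarithmic factor, when $\varepsilon\le q^{-1/2}$. Above this threshold the remaining factor $\varepsilon^2q$ is essentially the best that any computable quantity can achieve. In our instances the classical register is polynomially larger than $q$, with an exponent that depends on the Turing machine. They exclude all computable subpolynomial ratios in the total dimension $d$, but leave open whether some fixed power $d^c$ is also unattainable. Interactive private protocols, and structured families of quantum hypotheses that admit tight formulas at constant $\varepsilon$, are further directions for study.

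\appendix
\subsection{Proof of Proposition~\ref{prop:conv}}\label{app:conv}
Let $\mathcal M$ attain $n^\ast_\varepsilon(\delta)$; such a channel exists because the infimum is over integers. Put $\sigma:=\mathcal M(I/d)$. All outputs have the same support as $\sigma$, and we restrict to it. The CP map $\Psi:=\sigma^{-1/2}\mathcal M(\cdot)\sigma^{-1/2}$ satisfies $e^{-\varepsilon}I\preceq\Psi(\rho)\preceq e^\varepsilon I$ on states.

We pass to a trace by slicing $\sigma$ into its level sets, a device due to Connes (see \cite{vidick}). Let $\sigma_1\ge\dots\ge\sigma_D>0$ be the eigenvalues of $\sigma$, let $\sigma_{D+1}:=0$, and let $\Pi_j$ project onto the first $j$ eigenvectors. Define
\[
\Phi:=\bigoplus_j\Pi_j\Psi(\cdot)\Pi_j,\quad\tau(\oplus_jX_j):=\sum_j(\sigma_j-\sigma_{j+1})\tr X_j.
\]
Here the $j$-th block acts on the range of $\Pi_j$, and blocks of weight zero are omitted. Then $\tau(I)=1$, and $\Phi$ is CP and inherits the bounds on $\Psi$. For $\Delta=\rho_1-\rho_2$, in the eigenbasis of $\sigma$,
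\[
\|\Phi(\Delta)\|_\tau^2=\sum_{a,b}\min\{\sigma_a,\sigma_b\}|\Psi(\Delta)_{ab}|^2=\sum_{a,b}\frac{|\mathcal M(\Delta)_{ab}|^2}{\max\{\sigma_a,\sigma_b\}}.
\]

Let $F:=F(\mathcal M(\rho_1),\mathcal M(\rho_2))$. By \cite{fc}, there is an orthonormal basis $\{|x\rangle\}$ in which the outcome distributions $p_i$ of $\mathcal M(\rho_i)$ satisfy $F=\sum_x\sqrt{p_1(x)p_2(x)}$. Let $p_0$ be the outcome distribution of $\sigma$, and put
\[
O:=\sum_x\frac{p_1(x)-p_2(x)}{p_0(x)}\proj x,\quad V:=\sum_x\frac{(p_1(x)-p_2(x))^2}{p_0(x)}.
\]
Then $\tr(O\mathcal M(\Delta))=\tr(\sigma O^2)=V$. By the Cauchy--Schwarz inequality,
\[
V^2\le\|\Phi(\Delta)\|_\tau^2\sum_{a,b}(\sigma_a+\sigma_b)|O_{ab}|^2=2V\|\Phi(\Delta)\|_\tau^2.
\]
Privacy gives $p_i\ge e^{-\varepsilon}p_0$, so
\[
1-F=\frac12\sum_x\bigl(\sqrt{p_1(x)}-\sqrt{p_2(x)}\bigr)^2\le\frac{e^\varepsilon V}8.
\]
It also gives $p_1\ge e^{-\varepsilon}p_2$, so $F\ge e^{-\varepsilon/2}$. Therefore
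\[
-\ln F\le\frac{1-F}F\le\frac{e^{3\varepsilon/2}}4\|\Phi(\Delta)\|_\tau^2.
\]
Minimize over pairs and apply Theorem~\ref{th:spj}.

\subsection{Proof of Lemma~\ref{lem:form}}\label{app:form}
\subsubsection{Projection games}
A projection game consists of a distribution $\mu$ on question pairs $(u,v)$ and maps $\pi_{uv}:\mathcal A\to\mathcal B$. One player receives $u$ and answers $b$, and the other receives $v$ and answers $a$. They win if $b=\pi_{uv}(a)$. We write $\val^*$ for the supremum of the winning probability over finite-dimensional entangled strategies. We use three known results; see \cite{tv} for an account in this form.

\begin{itemize}
\item[(G1)] From $\mathsf T$ one can compute a synchronous nonlocal game with a rational question distribution \cite{mipre}. If $\mathsf T$ does not halt, its value is at most $1/2$. If $\mathsf T$ halts, it has a perfect strategy on a maximally entangled state, given by projective measurements $\{E_{x,a}\}_a$ and their transposes. Moreover, $E_{x,a}$ and $E_{y,b}$ commute whenever $(x,y)$ can be asked.
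\item[(G2)] Given such a game $\mathcal G$, send both questions to one player and a random one of them to the other. Accept if the first player's pair of answers is accepted in $\mathcal G$ and agrees with the second player's answer. The new game has value at most $\sqrt{(1+\val^*(\mathcal G))/2}$ \cite{dsv}, \cite[Lemma 2.6]{tv}.
\item[(G3)] There are $c,c'>0$ such that the $t$-fold parallel repetition of any projection game $\mathcal G$ has value at most $(1-c'(1-\val^*(\mathcal G))^c)^{t/2}$ \cite{dsv}.
\end{itemize}

Apply (G2) to the game of (G1), and restrict the first player to accepted pairs. A common alphabet $\mathcal A_0$ is obtained by mapping it onto the accepted pairs for each question. If some question has no accepted pair, then $\mathsf T$ does not halt, and we substitute a fixed projection game of value $1/2$.

In the halting case, the products $E_{x,a}E_{y,b}$ form a projective measurement that vanishes on rejected pairs. We have thus computed a projection game $\mathcal G_0$ with the following properties, for a universal rational $\omega<1$.

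\begin{itemize}
\item[(P1)] If $\mathsf T$ halts, there are projective measurements in a matrix algebra with $E_{u,b}=\sum_{a:\pi_{uv}(a)=b}E_{v,a}$ on the support of $\mu$.
\item[(P2)] Otherwise, the $t$-fold repetition has value at most $\omega^t$ for every $t$.
\end{itemize}

Fix an integer $c_0$ with $(\frac{1+\omega}2)^{c_0}\le2^{-6}$. Fix a rational $\zeta>0$ with $3\zeta\le\frac{1-\omega}2$ and $(1-\zeta)^{2c_0}\ge2^{-\gamma}$.

\subsubsection{Smoothing}
We use Khot's smoothing \cite{khot}; see \cite{culf} for a quantum treatment. Let $p:=\lceil|\mathcal A_0|^2/\zeta^2\rceil$. In the game $\mathcal G_1$, the question $v=(v_1,\dots,v_p)$ consists of independent questions of $\mathcal G_0$. The question $u$ consists of a uniform index $i$, a sample $u_i\sim\mu(\cdot|v_i)$, and all $v_j$ with $j\ne i$. The projection applies $\pi_{u_iv_i}$ to coordinate $i$ and keeps the other coordinates.

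Tensor products of measurements show that $\mathcal G_1$ satisfies (P1). It also satisfies (P2), because players of the repeated game $\mathcal G_0$ can generate the indices and the extra questions from shared randomness.

For $\mathcal G_1$, let $\Pi_{uv}$ be the matrix sending $|a\rangle$ to $|\pi_{uv}(a)\rangle$. Every preimage has at most $|\mathcal A_0|$ elements, so $\|\Pi_{uv}\|^2\le|\mathcal A_0|$. Define
\[
C_v:=\E_{u|v}\Pi_{uv}^\top\Pi_{uv}\succeq0,\quad\xi_{uva}:=2\Pi_{uv}(I+C_v)^{-1}|a\rangle.
\]
The entry $C_v(a,a')$ is the probability that $a$ and $a'$ have the same projection. It equals $1$ if $a=a'$, is at most $1/p$ if they differ in exactly one coordinate, and vanishes otherwise. Hence $\|(I-C_v)|a\rangle\|_2^2\le|\mathcal A_0|/p$. Since $2(I+C_v)^{-1}-I=(I+C_v)^{-1}(I-C_v)$, we get
\begin{equation}\label{eq:close}
\bigl\|\xi_{uva}-|\pi_{uv}(a)\rangle\bigr\|_2\le|\mathcal A_0|/\sqrt p\le\zeta.
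\end{equation}
In particular, the rational vectors $\xi_{uva}$ are nonzero. Their averaged Gram matrix is
\begin{equation}\label{eq:gram}
\bigl(\E_{u|v}\langle\xi_{uva},\xi_{uva'}\rangle\bigr)_{a,a'}=4C_v(I+C_v)^{-2}\preceq I.
\end{equation}

\subsubsection{Repetition}
Put $t:=c_0\nu$. We output the sets and the distribution of $\mathcal G_1^{\otimes t}$, with the vectors $\xi_{uva}:=\bigotimes_{i=1}^t\xi_{u_iv_ia_i}$. From here on, subscripts index the $t$ copies of $\mathcal G_1$. The cardinalities and the denominator are polynomial because $\mathcal G_1$ does not depend on $q$.

\emph{Property (a).} By Jensen's inequality,
\[
Q(h)\le\E_v\sum_{a,a'}\E_{u|v}\langle\xi_{uva},\xi_{uva'}\rangle\,\tau(h_{v,a}h_{v,a'}).
\]
The coefficient matrix is a tensor product of the positive contractions in \eqref{eq:gram}, so it is at most $I$. The matrix $(\tau(h_{v,a}h_{v,a'}))_{a,a'}$ is positive, and (a) follows.

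\emph{Property (b).} Consider first a single copy of $\mathcal G_1$, with the measurements of (P1). If each $\xi_{uva}$ is replaced by $|\pi_{uv}(a)\rangle$, the form equals $\E_u\sum_b\|E_{u,b}\|_\tau^2=1$. If it is replaced by the difference of these two vectors, Jensen's inequality and orthogonality of the projections bound the form by
\[
\E_{u,v}\sum_a\bigl\|\xi_{uva}-|\pi_{uv}(a)\rangle\bigr\|_2^2\,\tau(E_{v,a})\le\zeta^2.
\]
By the triangle inequality, the single-copy value is at least $(1-\zeta)^2$. The form is multiplicative on tensor products of measurements. Hence $t$ copies give $Q(E)\ge(1-\zeta)^{2t}\ge q^{-\gamma}$.

\emph{Property (c).} Complete $(|h_{v,a}|)_a$ to a POVM $(M_{v,a})_a$ by adding the remainder to one outcome. Splitting into positive and negative parts shows that
\[
|\tau(h_{v,a}h_{v',a'})|\le\tau(|h_{v,a}||h_{v',a'}|)\le\tau(M_{v,a}M_{v',a'}).
\]
Let $v,v'$ be conditionally independent given $u$. Let $\mathbf 1_i$ be the indicator of $\pi_{u_iv_i}(a_i)=\pi_{u_iv'_i}(a'_i)$. By \eqref{eq:close}, $|\langle\xi_{uva},\xi_{uv'a'}\rangle|\le\prod_i(\mathbf 1_i+3\zeta)$. Expanding the square in $Q$ gives
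\[
Q(h)\le\sum_{\mathcal I\subseteq[t]}(3\zeta)^{t-|\mathcal I|}\,\E_{u,v,v'}\sum_{a,a'}\tau(M_{v,a}M_{v',a'})\prod_{i\in\mathcal I}\mathbf 1_i.
\]

For each $\mathcal I$, the expectation is the winning probability of a strategy for $\mathcal G_1^{\otimes|\mathcal I|}$. The players share a weighted direct sum of maximally entangled states $|\psi\rangle$ with $\langle\psi|X\otimes Y^\top|\psi\rangle=\tau(XY)$. They generate the question pairs outside $\mathcal I$ from shared randomness. The holder of $v$ measures $(M_{v,a})_a$ and answers $(a_i)_{i\in\mathcal I}$. The holder of $u$ samples $v'$, measures $(M_{v',a'}^\top)_{a'}$ and answers $(\pi_{u_iv'_i}(a'_i))_{i\in\mathcal I}$.

By (P2), each expectation is at most $\omega^{|\mathcal I|}$. Therefore $Q(h)\le(\omega+3\zeta)^t\le q^{-6}$, which proves (c).
\end{document}
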